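# How Much State Does It Take to Bias a Benchmark?

Claude

*Autonomous unpublished manuscript*

### Sharp Bounds for Shuffled Blocks in Finite-State Environments

**Abstract.** When two programs are run in shuffled, balanced blocks, a stateful environment can bias the difference of their average run times. The known bound, of order $b^{-1/2}$ for blocks of size $b$, allows the environment unlimited memory. We ask what an environment with $S$ states can do, assuming nothing about irreducibility, stationarity or mixing. For noise bounded by $M$, the worst-case bias is $\Theta(M\min\{S,\sqrt b\}/b)$, with absolute constants. In any fixed environment it is at most $(2(S-1)+o(1))M/b$, and this constant is sharp. Finally, classical normal confidence statements from $n$ runs are valid uniformly over environments if and only if $S=o(\sqrt n)$, under both shuffling and simple randomization.

## 1 Introduction

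A computer remembers what it has run. Caches, thermal controllers and frequency governors carry information from one measurement to the next. Benchmarking tools respond by shuffling the order of runs, but a balanced shuffle is slightly predictable: the program that has run less often is more likely to come next. An environment that reacts to the past can therefore favour one program, even though each of its states slows all programs equally.

Melis (2026) models this with an unobserved Markovian state. That work shows that pairs of runs can be biased by a two-state environment, bounds the bias of a block of size $b$ by $O(b^{-1/2})$, and computes worst-case confidence levels far below the classical ones. Its worst cases maintain exact counts over the whole experiment, and the size of the state space appears in none of its bounds. Do these failures need an elaborate environment, or can a simple one cause them?

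We answer this question for two programs in one configuration:

1. We determine the worst-case bias, up to absolute constants, for every block size and number of states (Section 4.1).
2. We identify the leading term of the bias in a fixed environment and prove that its sharp bound is $2(S-1)M/b$ (Section 4.2).
3. We show that classical confidence levels begin to fail at $S\asymp\sqrt n$ (Section 5).

The first and third results cover environments tailored to the length of the experiment, including those that mix arbitrarily slowly or not at all.

## 2 Conventions

Distributions on a finite set are row vectors and functions are column vectors, so $\pi e=\sum_u\pi(u)e(u)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\Phi$ for the standard normal distribution function and $\mathcal N$ for a standard normal variable independent of everything else. Block sizes are even. Proofs are in the appendices, where we rescale to $M=1$.

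## 3 Problem Formalization

The programs $f$ and $g$ have true mean run times $\mu_+$ and $\mu_-$, and we wish to estimate $\delta=\mu_+-\mu_-$. Let $\Lambda_i=1$ if run $i$ calls $f$ and $\Lambda_i=-1$ if it calls $g$. Put $L_j=\Lambda_1+\dots+\Lambda_j$. The measured run time, or its logarithm, is
$$T_i=\mu_{\Lambda_i}+R_i.$$

### 3.1 The Measurement Model

**Definition 1 ($S$-state environment).** The state $U_i$ lies in a set of at most $S$ elements, and $U_1$ is independent of the signs. Given all the signs and the history before run $i$, the pair $(R_i,U_{i+1})$ is drawn from a kernel that depends only on $(U_i,\Lambda_i)$. We require $|R_i|\le M$ and
$$\mathrm E[R_i\mid U_i=u,\Lambda_i=\lambda]=e(u)$$
for a function $e$ that does not depend on $\lambda$.

This includes the configuration model of Melis with a finite state space, under either global-effect assumption. The residual $R_i$ comprises the environmental noise and any centred program-specific noise, and the next state may depend on the measured time. Our lower bounds use no program-specific noise.

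Let $P_+$ and $P_-$ be the transition matrices of the state under $f$ and $g$. We write $P=(P_++P_-)/2$ and $\dot P=(P_+-P_-)/2$.

### 3.2 Designs and Their Errors

**Definition 2 (Designs).** Under $\alpha$, the $n$ signs are independent and fair. Under $\beta(b)$, there are $b$ signs, uniformly distributed subject to $L_b=0$. The design $\beta(n,b)$ concatenates $n/b$ independent such blocks.

The estimator is the difference of the two programs' averages, $\hat\Delta=\bar T_+-\bar T_-$. Under $\alpha$, one program receives no runs with probability $2^{1-n}$, which affects none of our limits.

Define the *gain* of a block by
$$G_b=\mathrm E_{\beta(b)}\sum_{i=1}^b\Lambda_iR_i.$$
The state at the start of a block is independent of that block's signs. Hence the bias $\mathrm E[\hat\Delta-\delta]$ under $\beta(n,b)$ is $2/b$ times an average of $G_b$ over initial states.

## 4 Blocked Experiments

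We begin with two ways of obtaining a gain.

**Example 3 (The last program).** Two states suffice for $R_i=-M\Lambda_{i-1}$. Distinct signs in a block have correlation $-1/(b-1)$, so $G_b=M$ for every $b$.

**Example 4 (A modular counter).** Let $U_i=L_{i-1}\bmod(2k+1)$. Set $R_i=-M$ on the residues $1,\dots,k$, set $R_i=M$ on their negatives, and set $R_i=0$ on zero. Near the end of a block, $L_{i-1}$ is small, so its residue reveals which program is due. This environment never forgets, and it returns to zero after every block.

### 4.1 Finite-Sample Behaviour

Up to a constant factor, these examples are the worst possible.

**Theorem 5 (Worst-case bias).** *For all $S\ge2$, all even $b\ge2$ and all multiples $n$ of $b$,*
$$cM\,\frac{\min\{S,\sqrt b\}}{b}\ \le\ \sup\bigl|\mathrm E_{\beta(n,b)}[\hat\Delta-\delta]\bigr|\ \le\ CM\,\frac{\min\{S,\sqrt b\}}{b},$$
*where the supremum is over $S$-state environments.*

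The upper bound has two steps. We first show that each state can contribute only a bounded amount of influence per run. This limits the gain to $O(SM)$ on each dyadic scale of the time remaining in the block. To avoid paying for all $\log b$ scales, we then show that the environment cannot track $L_j$ on time scales much longer than $S^2$.

**Corollary 6 (Choosing the block size).** *The worst-case root mean squared error under $\beta(n,b)$ is within absolute constant factors of*
$$M\left(\frac1{\sqrt n}+\frac{\min\{S,\sqrt b\}}b\right).$$
*It is $O(M/\sqrt n)$ exactly when $b=\Omega(\min\{S\sqrt n,\,n\})$.*

Melis obtains the rate $n^{-1/2}$ with blocks of size proportional to $n$. With a bounded number of states, blocks of order $\sqrt n$ are necessary and sufficient. Appendix A contains both proofs.

### 4.2 Asymptotics in a Fixed Environment

If the environment stays the same while the blocks grow, we can find the exact constant.

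**Theorem 7 (Sharp constant).** *For every $S$-state environment,*
$$\limsup_{b\to\infty}\ \sup_n\ b\,\bigl|\mathrm E_{\beta(n,b)}[\hat\Delta-\delta]\bigr|\le2(S-1)M.$$
*For no $S$ can the constant be decreased.*

Two effects contribute to the leading term. The environment may respond to the recent mix of programs, as in Example 3, or it may keep an exact modular count, as in Example 4. We define them for a closed communicating class $\mathcal K$ of $P$.

**Definition 8 (Response and grading).** Let $\pi^{(m)}$ be the stationary distribution of $P+m\dot P$ on $\mathcal K$, which corresponds to independent signs of mean $m$. Put $\pi=\pi^{(0)}$. The *response* is
$$\nu=\frac{d}{dm}\pi^{(m)}\Big|_{m=0}.$$

To each possible path in $\mathcal K$, assign the pair counting its runs of $f$ and of $g$. Let $\Gamma\subseteq\mathbb Z^2$ be the group generated by the pairs of closed paths. Put $A=\mathbb Z^2/\Gamma$, and let $a_+,a_-\in A$ be the images of the unit vectors. The *grade* $\operatorname{gr}(u)\in A$ is the image of the pair of any path from a fixed base state to $u$.

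Grades are well defined because two paths to $u$ can be closed by the same return path. The group $A$ is finite because repeating either program eventually produces a cycle. A run with sign $\lambda$ always adds $a_\lambda$ to the grade.

Let $\bar e(a)$ be the $\pi$-average of $e$ over the states of grade $a$. The *counting term* is
$$\Xi(a)=\sum_{r\ge1}\mathrm E_\alpha\bigl[\Lambda_1\,\bar e(a-a_{\Lambda_1}-\dots-a_{\Lambda_r})\bigr].$$

**Proposition 9 (Leading term).** *If $P$ is irreducible and $U_1=u$, then*
$$G_b=-\nu e+\Xi\Bigl(\operatorname{gr}(u)+\tfrac b2(a_++a_-)\Bigr)+o(1).$$

The two effects compete for the same states.

**Proposition 10 (Sharing the states).** *The series defining $\Xi$ converges absolutely, and*
$$|\nu e|\le(|\mathcal K|-|A|)M,\qquad|\Xi(a)|\le(|A|-1)M.$$

**Example 11 (A sticky counter).** The following machine is due to Hellman and Cover (1970). Its states are $0,\dots,S-1$. It moves by $\Lambda_i$ and saturates at the ends, and a move away from an end succeeds only with probability $\eta\in(0,1)$. Let the noise be $M$ at $0$, $-M$ at $S-1$, and zero elsewhere.

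By detailed balance, $\pi^{(m)}(u)$ is proportional to $((1+m)/(1-m))^u$, with an extra factor $\eta$ at interior states. Thus $\nu(u)=\pi(u)(2u-S+1)$. State $0$ has a loop under each program, so $A$ is trivial. Proposition 9 gives, from every initial state,
$$G_b\to\frac{2(S-1)M}{2+\eta(S-2)}.$$
Letting $\eta\to0$ shows that Theorem 7 is sharp.

The remaining proofs, including the reducible case, are in Appendix B.

## 5 From Bias to Confidence

Small bias does not by itself justify a confidence statement. For that, we need the distribution of the error. Put
$$W_n=\frac{\sqrt n}2(\hat\Delta-\delta),\qquad\hat\sigma_n^2=\frac1n\sum_{i=1}^n(T_i-\bar T_{\Lambda_i})^2.$$

**Theorem 12 (Normal mixture).** *Use $\alpha$ or $\beta(n)$ in any sequence of $S_n$-state environments with a common bound $M$ and $S_n=o(\sqrt n)$. For every bounded continuous $\varphi$,*
$$\mathrm E\varphi(W_n,\hat\sigma_n)-\mathrm E\varphi(\hat\sigma_n\mathcal N,\hat\sigma_n)\to0.$$

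The sample variance need not converge. Provided that it stays away from zero in probability, the usual statistic $W_n/\hat\sigma_n$ is asymptotically standard normal.

Following the constant-$K$ scaling of Melis, define the worst-case confidence
$$\gamma_n(K,S)=\inf\Pr\bigl(\hat\Delta-\delta\le KM/\sqrt n\bigr),$$
where the infimum is over $S$-state environments. Independent fair noise $\pm M$ gives the classical limit $\Phi(K/2)$.

**Theorem 13 (State threshold).** *For either $\alpha$ or $\beta(n)$, and any $K>0$,*
$$\gamma_n(K,S_n)\to\Phi(K/2)\quad\text{if and only if}\quad S_n=o(\sqrt n).$$

For comparison, the dynamic programs of Melis, which have unlimited memory, give confidence zero for $\beta(n)$ at $K=1$ and about $0.5$ for $\alpha$ at $K=2$. Below the threshold, the corresponding limits are about $0.69$ and $0.84$. Both theorems are proved in Appendix C.

## 6 Further Considerations

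### 6.1 Card Guessing and Selection Bias

When $R_i=\pm1$, the gain is the expected number of right guesses minus wrong guesses about a shuffled two-colour deck. Blackwell and Hodges (1957) showed, in the context of clinical trials, that the optimum with unlimited memory is asymptotic to $\sqrt{\pi b/2}$. Menuhin and Naor (2022) study guessers with limited memory for decks of distinct cards.

Theorem 5 says that the best $S$-state automaton expects $b/2+\Theta(\min\{S,\sqrt b\})$ correct colours. Theorem 7 says that a fixed automaton expects at most $b/2+(S-1)/2+o(1)$.

### 6.2 Inference with Finite Memory

Hellman and Cover (1970) determined how well an automaton in equilibrium can distinguish two i.i.d. sources. Berg, Ordentlich and Shayevitz (2023) survey the subsequent work. The gap argument in our proof of Proposition 10 is an infinitesimal form of the Hellman–Cover bound on state likelihood ratios. Sampling without replacement adds the counting term, so we need the refinement from $|\mathcal K|-1$ to $|\mathcal K|-|A|$. Equilibrium arguments also give no uniform control at a finite block size, which Theorem 5 requires.

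Two of our tools have precedents for branching programs with independent inputs. Lemma 18 is analogous to the weight bound of Braverman, Rao, Raz and Yehudayoff (2014) for regular programs. The exponent $1/3$ in Lemma 19, and the idea of following the values of all states layer by layer, appear in the work of Braverman, Garg and Zamir (2021) on the coin problem. We prove the versions that we need.

### 6.3 Switchback Experiments

Temporal interference is commonly controlled by bounding the duration of carryover (Bojinov, Simchi-Levi and Zhao, 2023) or the mixing time (Hu and Wager, 2022). Those works estimate the effect of sustained treatment, which differs from $\delta$. A bound on the number of states implies neither of their assumptions, as Example 4 shows.

### 6.4 Exogenous Drift

Factors such as room temperature evolve independently of the experiment. Conditioning on their trajectory makes the kernel in Definition 1 depend on $i$, while $S$ counts only the states that the runs can influence.

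**Proposition 14 (Drifting kernels).** *If the kernel and $e$ may depend on $i$, then $|G_b|\le CM(bS)^{1/3}$, and Theorems 12 and 13 remain true.*

Arbitrary drift therefore leaves the threshold unchanged. The proof is at the end of Appendix C.

## 7 Conclusions

The worst-case bias of a shuffled block grows linearly with the number of states until $S\asymp\sqrt b$. In a fixed environment, each additional state is worth exactly $2M/b$ to leading order.

A small model of the environment thus justifies short blocks and classical error bars, however slowly it mixes. On the other hand, the threshold is only $\tfrac12\log_2n$ bits, and a plain counter reaches it. Finiteness of a real computer's memory offers no protection by itself.

We have not determined the best constant in Theorem 5, where the environment may depend on $b$, nor have we treated more than two programs.

## A Proofs for Finite-Sample Behaviour

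### A.1 Comparing the Designs

Consider one block, and abbreviate $\beta(b)$ to $\beta$. Nothing in this subsection uses time-homogeneity.

Let $\mathcal G_j$ be the history through run $j$, including $U_{j+1}$. Write $r_j=b-j+1$, and let $p_r(l)$ be the probability that $r$ fair signs sum to $l$. On $\mathcal G_{j-1}$, the density of $\beta$ with respect to $\alpha$ is
$$p_{r_j}(L_{j-1})/p_b(0).\tag{1}$$

Let $m_{k,j}$ be the conditional $\beta$-expectation, given $\mathcal G_{j-1}$, of a product of $k$ distinct remaining signs. With $r=r_j$ and $l=L_{j-1}$,
$$m_{1,j}=-\frac lr,\qquad m_{2,j}=\frac{l^2-r}{r(r-1)},\qquad m_{3,j}=-\frac{l^3-(3r-2)l}{r(r-1)(r-2)}.$$
We use the standard binomial estimates $p_b(0)\asymp b^{-1/2}$ and $p_r(l)\le Cr^{-1/2}\exp(-cl^2/r)$. For $r\ge4$ and $1\le k\le3$, the latter gives
$$|m_{k,j}|\,p_r(l)\le Cr^{-(k+1)/2}(1+l^2/r)^{-1}.\tag{2}$$

Since $\mathrm E_\beta L_{j-1}^2=r_j(b-r_j)/(b-1)\le r_j$, we have $\|m_{1,j}\|_2\le r_j^{-1/2}$. Moreover, $\Lambda_jR_j-e(U_j)m_{1,j}$ are martingale differences with second moments at most one. Therefore, under $\beta$,
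$$|G_b|\le2\sqrt b,\qquad\Bigl\|\sum_{j>b-r}\Lambda_jR_j\Bigr\|_2\le3\sqrt r.\tag{3}$$

**Lemma 15 (Change of design).** *Let $Y$ be bounded and $\mathcal G_t$-measurable, where $t+k\le b$. Put $D_j=\mathrm E_\alpha[\Lambda_jY\mid\mathcal G_{j-1}]$. Then*
$$\mathrm E_\beta[Y\Lambda_{b-k+1}\cdots\Lambda_b]=m_{k,1}\mathrm E_\alpha Y+\sum_{j\le t}\mathrm E_\beta[D_jm_{k+1,j}].$$

*Proof.* Let $Y_j=\mathrm E_\alpha[Y\mid\mathcal G_j]$. Given $\mathcal G_{j-1}$ and all the signs, $Y_j$ has mean $Y_{j-1}+D_j\Lambda_j$. This holds under both designs because they use the same kernel. Multiply $Y=Y_0+\sum_{j\le t}(Y_j-Y_{j-1})$ by the last $k$ signs and take expectations, noting that $Y_0$ is independent of the signs. ∎

For powers of two $w$ with $4\le w\le b$, define the window $J_w=\{j\ge1:w\le r_j<2w\}$.

**Lemma 16 (Transfer).** *Let $V_j\ge0$ be $\mathcal G_{j-1}$-measurable. Suppose that*
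$$\mathrm E_\alpha\Bigl[\sum_{i\in J_w,\ i\ge j}V_i\Bigm|\mathcal G_{j-1}\Bigr]\le B\qquad\text{for all }j\in J_w.$$
*Then $\mathrm E_\beta\sum_{j\in J_w}V_j|m_{k,j}|\le CBw^{-k/2}$ for $1\le k\le3$.*

*Proof.* Let $H_j$ be the maximum of $(1+L_{i-1}^2/w)^{-1}$ over $i\in J_w$ with $i\le j$. Set $H_j=0$ before the window, and let $H$ be the final value. By (1) and (2), the quantity to be bounded is at most
$$C\sqrt b\,w^{-(k+1)/2}\,\mathrm E_\alpha\sum_{j\in J_w}V_jH_j.$$
Summation by parts within the window, as in Garsia (1973), gives
$$\mathrm E_\alpha\sum_jV_jH_j=\mathrm E_\alpha\sum_j(H_j-H_{j-1})\sum_{i\ge j}V_i\le B\,\mathrm E_\alpha H.$$

It remains to show that $\mathrm E_\alpha H\le C\sqrt{w/b}$. This is trivial if $w\ge b/4$. Otherwise, $s=\min J_w-1$ is at least $b/2$, and
$$H\le2\Bigl(1+\max_{i\in J_w}\frac{(L_{i-1}-L_s)^2}w\Bigr)\Bigl(1+\frac{L_s^2}w\Bigr)^{-1}.$$
The two random factors are independent. The first has mean at most $5$ by Doob's inequality. The second has mean at most $Cb^{-1/2}\sum_l(1+l^2/w)^{-1}\le C\sqrt{w/b}$. ∎

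The next lemma improves on this bound when the summands depend only on the state and $w\gg S^2$.

**Lemma 17 (Decoupling).** *Let $v_j$ be real functions of the state, with $v_j=0$ for $j\notin J_w$. Suppose that, started from any state at any time $j$,*
$$\mathrm E_\alpha\sum_{i\ge j}|v_i(U_i)|\le B.$$
*Then, for $k=1,2$,*
$$\Bigl|\sum_j\mathrm E_\beta[v_j(U_j)m_{k,j}]\Bigr|\le B|m_{k,1}|+CBw^{-k/2}(S^2/w)^{1/6}.$$

*Proof.* The sum equals $\mathrm E_\beta[Y\Lambda_{b-k+1}\cdots\Lambda_b]$ for $Y=\sum_jv_j(U_j)$, which is $\mathcal G_{b-w}$-measurable. Apply Lemma 15. Its first term is at most $B|m_{k,1}|$ in absolute value.

Put $X_j=\mathrm E_\alpha[\sum_{i\ge j}v_i(U_i)\mid U_j]$. This process takes at most $S$ values at each time and stays in $[-B,B]$. Its conditional drift under $\alpha$ is $-v_j(U_j)$, and
$$|D_j|=\bigl|\mathrm E_\alpha[\Lambda_j(X_{j+1}-X_j)\mid\mathcal G_{j-1}]\bigr|\le\mathrm E_\alpha\bigl[|X_{j+1}-X_j|\bigm|\mathcal G_{j-1}\bigr].$$
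By Lemma 19, applied conditionally, $|D_j|$ satisfies the hypothesis of Lemma 16 on each window $J_{w'}$ with bound $12B(w'S)^{1/3}$. Only windows with $w'\ge w$ occur. The remaining terms of Lemma 15 therefore total at most
$$\sum_{w'\ge w}CB(w'S)^{1/3}(w')^{-(k+1)/2}\le CBS^{1/3}w^{-k/2-1/6}.\qquad∎$$

### A.2 The Upper Bound

Let $h_r=\sum_{k<r}P^ke$ and $Y=\sum_{j\le b}e(U_j)$. For this $Y$, the coefficients in Lemma 15 are
$$D_j=(\dot Ph_{b-j})(U_j).$$
Exchangeability gives $G_b=\mathrm E_\beta[Y\Lambda_b]$. Since $m_{1,1}=0$, Lemma 15 yields
$$G_b=\sum_{j<b}\mathrm E_\beta[D_jm_{2,j}].\tag{4}$$

**Lemma 18 (Influence per state).** *Started from any state at time $j$, we have $\mathrm E_\alpha\sum_{i=j}^b|D_i|\le2Sr_j$.*

*Proof.* We use a discrete form of Tanaka's formula. Fix a state $u$, and put $X_i=h_{r_i}(U_i)-h_{r_i}(u)$. The conditional drift of $X_i$ is
$$-e(U_i)+(P^{r_i-1}e)(u),$$
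which has absolute value at most $2$. When $U_i=u$, we have $X_i=0$ and $D_i=\mathrm E_\alpha[\Lambda_iX_{i+1}\mid\mathcal G_{i-1}]$. Using Jensen's inequality when $U_i\ne u$, we obtain in both cases
$$\mathrm E_\alpha\bigl[|X_{i+1}|\bigm|\mathcal G_{i-1}\bigr]-|X_i|\ge1_{U_i=u}|D_i|-2.$$
Sum over $i$ and use $X_{b+1}=0$ to get $\mathrm E_\alpha\sum_{i\ge j}1_{U_i=u}|D_i|\le2r_j$. Now sum over $u$. ∎

*Proof of the upper bound in Theorem 5.* By (3), it suffices to prove $|G_b|\le CS$. Split (4) into windows. The terms with $r_j<4$ contribute at most $3$.

For $w<S^2$ and $j\in J_w$, orthogonality of martingale increments gives
$$\mathrm E_\alpha\Bigl[\sum_{i\ge j}D_i^2\Bigm|\mathcal G_{j-1}\Bigr]\le\operatorname{Var}_\alpha(Y\mid\mathcal G_{j-1})\le r_j^2.$$
By Cauchy–Schwarz, Lemma 16 applies to $|D_j|$ with $B=2w^{3/2}$. The window contributes at most $C\sqrt w$, and these contributions sum to at most $CS$.

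For $w\ge S^2$, Lemma 18 and the Markov property allow us to apply Lemma 17 with $B=4Sw$ and $k=2$. The window contributes at most
$$\frac{4Sw}{b-1}+CS\,(S^2/w)^{1/6}.$$
Summed over powers of two between $S^2$ and $b$, both terms are at most $CS$. ∎

### A.3 The Lower Bound

*Proof of the lower bound in Theorem 5.* If $\min\{S,\sqrt b/2\}<3$, use Example 3. Otherwise, let $q=2k+1$ be the largest odd integer not exceeding this minimum, and use Example 4. Write its noise as $-\phi(L_{i-1})$, where $\phi$ is odd and $q$-periodic. Every block starts in state zero.

Let $H=\max_jL_j$ and fix $l\ge1$. Reflecting a path between its first and last visits to $l$ preserves $\beta$. It reverses every departure from $l$ except the last, which is downward. Hence
$$\mathrm E_\beta\sum_i1_{L_{i-1}=l}\Lambda_i=-\Pr(H\ge l).$$
By symmetry, $G_b=2\,\mathrm E\Psi(H)$, where $\Psi(l)=\sum_{i=1}^l\phi(i)\ge0$.

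The reflection principle gives, for $l\le b/2$,
$$\Pr(H\ge l)=\prod_{i=1}^l\Bigl(1-\frac{2i-1}{b/2+i}\Bigr)\ge1-\frac{2l^2}b.\tag{5}$$
Consequently, for $l\le\sqrt b/2$,
$$\Pr(H=l)=\Pr(H\ge l)\,\frac{2l+1}{b/2+l+1}\ge\frac lb.$$

This range contains $t=\lfloor\sqrt b/(2q)\rfloor\ge\sqrt b/(4q)$ complete periods. On period $j\ge0$, the values of $\Psi$ sum to $k^2$ and are symmetric about $jq+k\ge(2j+1)k$. Thus
$$G_b\ge\frac2b\sum_{j<t}k^3(2j+1)=\frac{2k^3t^2}b\ge\frac k{72}.\qquad∎$$

*Proof of Corollary 6.* Given the earlier blocks, a block's sum $\sum\Lambda_iR_i$ has mean at most $C\min\{S,\sqrt b\}$ in absolute value. By (3), its conditional second moment is at most $9b$. The conditionally centred block sums are orthogonal, which gives the upper bound. The lower bound follows from Theorem 5 and from independent fair noise $\pm1$, whose root mean squared error is $2/\sqrt n$. ∎

## B Proofs for Asymptotics in a Fixed Environment

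### B.1 Sharing the States

*Proof of Proposition 10.* Put $s=|\mathcal K|$ and $\psi(u)=\nu(u)/\pi(u)$. Let $(U,\Lambda,U')$ be one transition under $\alpha$ with $U\sim\pi$. Differentiating the stationarity equation gives $\nu=\nu P+\pi\dot P$. So, for every set $V$ of states,
$$\mathrm E[(\psi(U)+\Lambda)1_{U'\in V}]=\nu(V)=\mathrm E[(\psi(U)+\Lambda)1_{U\in V}].$$
If $V$ is nonempty and proper, entering and leaving $V$ have the same positive probability. The conditional means of $\psi(U)+\Lambda$ on these two events are therefore equal, which implies
$$\min_V\psi-1\le\max_{\mathcal K\setminus V}\psi+1.$$
Rank the states from $1$ to $s$ by $\psi$, breaking ties arbitrarily. We have shown that consecutive values differ by at most $2$.

For $|m|<1$, the grade performs an irreducible random walk on $A$. Each grade thus has $\pi^{(m)}$-mass $1/|A|$, and so $\psi$ has mean zero within each grade. The mean absolute value of a centred variable is at most half its range. If $t_a$ and $l_a$ are the highest and lowest ranks in grade $a$, it follows that
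$$|\nu e|\le\pi|\psi|\le\frac1{|A|}\sum_{a\in A}(t_a-l_a)\le s-|A|.$$
The last step uses that the $t_a$ are distinct, as are the $l_a$.

For $\Xi$, condition on the two values of $\Lambda_1$. Couple the resulting walks by using opposite signs until they meet and equal signs afterwards. Let $q\le|A|$ be the order of $a_+-a_-$. In units of this element, the difference of the walks is a simple random walk modulo $q$, started at $\pm1$. They are therefore apart for an expected $q-1$ values of $r$. Each such $r$ contributes at most half the range of $\bar e$, hence at most $1$. This proves absolute convergence and $|\Xi|\le q-1$. ∎

### B.2 The Leading Term

We prove Proposition 9 in a form that allows reducibility. Let $\tau$ be the number of runs before the state enters a closed class, and let $\mathcal K$ be that random class. Under $\alpha$, $\tau$ has exponential tails. In the group of $\mathcal K$, put
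$$a^*=\operatorname{gr}(U_{\tau+1})-\sum_{i\le\tau}a_{\Lambda_i}.$$
Marking the dependence on the class by a subscript, we claim that
$$G_b=\mathrm E_\alpha\Bigl[-L_\tau\,\pi_{\mathcal K}e-\nu_{\mathcal K}e+\Xi_{\mathcal K}\bigl(a^*+\tfrac b2(a_++a_-)\bigr)\Bigr]+o(1).\tag{6}$$
Proposition 9 is the case $\tau=0$.

*Proof of (6).* We use the spectral method of Nagaev (1957). Write $F_k(\theta)=\mathrm E_\alpha[\exp(\mathrm i\theta L_k)e(U_{k+1})]$. As $L_b$ is even, Fourier inversion over any interval $I$ of length $\pi$ gives
$$G_b=\frac1{|I|\,p_b(0)}\int_I\sum_{k=0}^{b-1}F_k(\theta)\,\mathrm i\sin\theta\,\cos^{b-1-k}\theta\,d\theta.\tag{7}$$
We have $\int_I|\sin\theta\cos^j\theta|\,d\theta=2/(j+1)$. An error $O(\rho^k)$ in $F_k$, with $\rho<1$, thus changes (7) by $O(b^{-1/2})$.

*The spectrum.* On a closed class $\mathcal K_0$, put $Q_\theta=\cos\theta\,P+\mathrm i\sin\theta\,\dot P$. Its spectral radius is at most one. Suppose that $Q_\theta\chi=\zeta\chi$ with $|\zeta|=1$ and $\chi\ne0$. Equality in the triangle inequality, propagated from a maximum of $|\chi|$, shows that $|\chi|$ is constant and that
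$$\exp(\mathrm i\lambda\theta)\chi(v)=\zeta\chi(u)\qquad\text{whenever }P_\lambda(u,v)>0.$$
Up to a scalar, $\chi$ is therefore a character of $A$ composed with the grade, with
$$x:=\chi(a_+)=\zeta\exp(-\mathrm i\theta),\qquad y:=\chi(a_-)=\zeta\exp(\mathrm i\theta).$$

Conversely, these equations assign to each character an angle $\theta_\chi$, unique modulo $\pi$. Choose $I$ so that $0$ and a representative of each angle lie in its interior. This also fixes $\zeta$ for each character. We have
$$Q_{\theta_\chi+t}=\zeta\operatorname{diag}(\chi)\,Q_t\operatorname{diag}(\chi)^{-1}.$$
For small $t$, the matrix $Q_t$ has the simple eigenvalue $\cos t$, with right eigenvector $1$. Its left eigenvector is $\pi^{(\mathrm i\tan t)}$, the analytic continuation of $\pi^{(m)}$.

It follows that the eigenvalues of modulus one at an angle $\theta_0$ continue as $\zeta\cos t$, while the rest of the spectrum stays uniformly inside the unit disc. Decomposing at time $\tau$ and using its exponential tails, we get, for $\theta=\theta_0+t$ and small $t$,
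$$F_k(\theta)=\sum_{\chi:\ \theta_\chi=\theta_0}(\zeta\cos t)^kB_\chi(t)+O(\rho^k).$$
The sum includes the characters of all closed classes. For a character of $\mathcal K_0$,
$$B_\chi(t)=\mathrm E_\alpha\bigl[1_{\mathcal K=\mathcal K_0}\exp(\mathrm i\theta L_\tau)(\zeta\cos t)^{-\tau}\chi(U_{\tau+1})\bigr]\ \pi^{(\mathrm i\tan t)}(\bar\chi e),$$
which is analytic near zero. Outside small symmetric neighbourhoods of these finitely many angles, $F_k=O(\rho^k)$ uniformly.

*The trivial characters.* The probability density $\cos^bt/(|I|p_b(0))$ on $[-\pi/2,\pi/2]$ is symmetric. Its variance is asymptotic to $1/b$, and its third absolute moment is $O(b^{-3/2})$. A trivial character contributes the integral of $\mathrm ib\tan t\,B_1(t)$ against this density near zero. That integral tends to
$$\mathrm iB_1'(0)=-\mathrm E_\alpha\bigl[1_{\mathcal K=\mathcal K_0}(L_\tau\,\pi e+\nu e)\bigr].$$

*The other characters.* Here $\zeta\ne\cos\theta_\chi$, and the sum over $k$ in (7) equals
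$$\mathrm i\sin\theta\,B_\chi(t)\,\frac{(\zeta\cos t)^b-\cos^b\theta}{\zeta\cos t-\cos\theta}.$$
The part containing $\sin\theta\cos^b\theta$ contributes $O(b^{-1/2})$. Up to $o(1)$, the other part contributes
$$\zeta^bB_\chi(0)\frac{\mathrm i\sin\theta_\chi}{\zeta-\cos\theta_\chi}=(xy)^{b/2}\,\mathrm E_\alpha[1_{\mathcal K=\mathcal K_0}\chi(a^*)]\ \pi(\bar\chi e)\,\frac{\bar x-\bar y}{2-\bar x-\bar y}.$$
Finally, expand $\bar e=\sum_\chi\pi(\bar\chi e)\chi$ in the definition of $\Xi$. Characters with $x=y$ contribute zero, and the others give geometric series. Thus
$$\Xi(a)=\sum_{\chi\ne1}\chi(a)\,\pi(\bar\chi e)\,\frac{\bar x-\bar y}{2-\bar x-\bar y}.$$
Adding the contributions proves (6). ∎

*Proof of Theorem 7.* By Proposition 10, the last two terms inside (6) total at most $|\mathcal K|-1$ in absolute value.

For the first term, let $X_j=\mathrm E_\alpha[\pi_{\mathcal K}e\mid\mathcal G_j]=h(U_{j+1})$. This martingale lies in $[-1,1]$ and is constant from time $\tau$ onwards. Hence
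$$|\mathrm E_\alpha[L_\tau X_\infty]|=\Bigl|\mathrm E_\alpha\sum_j\Lambda_j(X_j-X_{j-1})\Bigr|\le\mathrm E_\alpha\sum_j|X_j-X_{j-1}|.$$
For each transient state $u$, the process $|X_j-h(u)|$ is a submartingale that vanishes when $U_{j+1}=u$. Therefore
$$\mathrm E_\alpha\sum_j1_{U_j=u}|X_j-X_{j-1}|\le\mathrm E_\alpha\bigl[|X_\infty-h(u)|-|X_0-h(u)|\bigr]\le\|X_\infty-X_0\|_2\le1.$$
The first term is thus bounded by the number of transient states.

Altogether, $\limsup_b|G_b|\le S-1$ from each of the finitely many initial states. This gives the bound uniformly in the number of blocks. Sharpness is Example 11. ∎

## C Proofs for Confidence

Let $\bar R$, $\overline{R^2}$ and $\bar\Lambda$ denote averages over all $n$ runs. Put
$$\Sigma_n=\sum_{i\le n}\Lambda_iR_i,\qquad Z_n=\frac{\Sigma_n-\bar RL_n}{\sqrt n},\qquad\sigma_n^2=\overline{R^2}-\bar R^2.$$
Direct calculation gives
$$W_n=\frac{Z_n}{1-\bar\Lambda^2},\qquad\hat\sigma_n^2=\sigma_n^2-\frac{(1-\bar\Lambda^2)W_n^2}n.$$
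Under both designs, $Z_n$ is bounded in $L^2$ and $\bar\Lambda=o_p(1)$. We may therefore replace $(W_n,\hat\sigma_n)$ by $(Z_n,\sigma_n)$.

*Proof of Theorem 12 for $\alpha$.* Fix real $s,t$. Following McLeish (1974), consider
$$\Pi_j=\prod_{i\le j}\Bigl(1+\frac{\mathrm i\Lambda_i(sR_i+t)}{\sqrt n}\Bigr).$$
This is a uniformly bounded martingale with increments $O(n^{-1/2})$. The implied constants depend only on $s$ and $t$.

Let $Y=\prod_iR_i^{k_i}$ for nonnegative integers $k_i$. Introduce signs $\xi_i$ that, given the experiment, are independent with means $R_i^{k_i}$, and reveal $\xi_i$ at run $i$. The process $\Pi_j$ remains a martingale. The Doob martingale $X_j$ of $\xi_1\cdots\xi_n$ equals $\xi_1\cdots\xi_j$ times a function of $j$ and $U_{j+1}$. It thus takes at most $2S_n$ values at each time. By Lemma 19,
$$|\mathrm E[Y(\Pi_n-1)]|=\Bigl|\sum_j\mathrm E[(X_j-X_{j-1})(\Pi_j-\Pi_{j-1})]\Bigr|=O\Bigl(\frac{(nS_n)^{1/3}}{\sqrt n}\Bigr)=o(1),$$
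uniformly in the exponents.

Every monomial in $(\bar R,\overline{R^2})$ is an average of such products $Y$. By polynomial approximation,
$$\mathrm E[\psi(\bar R,\overline{R^2})(\Pi_n-1)]\to0\qquad\text{for every continuous }\psi.$$
Expanding the logarithm gives, uniformly,
$$\Pi_n=\exp\Bigl(\mathrm i\frac{s\Sigma_n+tL_n}{\sqrt n}+\frac V2\Bigr)+O(n^{-1/2}),\qquad V=s^2\overline{R^2}+2st\bar R+t^2.$$
Replacing $\psi$ by $\psi\exp(-V/2)$, we obtain
$$\mathrm E\Bigl[\psi(\bar R,\overline{R^2})\Bigl(\exp\Bigl(\mathrm i\frac{s\Sigma_n+tL_n}{\sqrt n}\Bigr)-\exp(-V/2)\Bigr)\Bigr]\to0.$$

Consider any subsequential joint limit. Given that the limit of $(\bar R,\overline{R^2})$ is $(x,y)$, the limit of $(\Sigma_n,L_n)/\sqrt n$ is centred Gaussian with variances $y$ and $1$ and covariance $x$. Every subsequential limit of $(Z_n,\sigma_n,L_n/\sqrt n)$ thus has the form
$$(\sigma\mathcal N,\ \sigma,\ \mathcal N'),\tag{8}$$
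where $\sigma,\mathcal N,\mathcal N'$ are independent and $\mathcal N'$ is standard normal. ∎

*Proof of Theorem 12 for $\beta(n)$.* By tightness, we may assume that $\varphi$ is bounded and Lipschitz. Then so is $\tilde\varphi(z,\sigma)=\varphi(z,\sigma)-\mathrm E\varphi(\sigma\mathcal N,\sigma)$.

Fix $\eta\in(0,1/2)$ and let $m=\lfloor(1-\eta)n\rfloor$. By (1) and the local limit theorem, the density of $\beta(n)$ on $\mathcal G_m$ is, uniformly,
$$\eta^{-1/2}\exp\bigl(-L_m^2/(2\eta n)\bigr)+o(1).$$
Applying (8) to the first $m$ runs gives $\mathrm E_\beta\tilde\varphi(Z_m,\sigma_m)\to0$.

Since $L_n=0$, we have
$$|\sqrt nZ_n-\sqrt mZ_m|\le|\Sigma_n-\Sigma_m|+|L_m|.$$
By (3), the right side has $L^2$ norm at most $4\sqrt{n-m}$, and $\|Z_n\|_2\le3$. Also, $|\sigma_n^2-\sigma_m^2|\le C(n-m)/n$. It follows that $\limsup_n|\mathrm E_\beta\tilde\varphi(Z_n,\sigma_n)|=O(\sqrt\eta)$. Let $\eta\to0$. ∎

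*Proof of Theorem 13.* Suppose that $S_n=o(\sqrt n)$. By Theorem 12, every subsequential limit of $W_n$ is $\sigma\mathcal N$ with $0\le\sigma\le1$. This law has no atom at $K/2$ and assigns probability at least $\Phi(K/2)$ to $(-\infty,K/2]$. Independent fair noise $\pm1$ gives equality.

Conversely, suppose that $S_n/\sqrt n$ stays bounded away from zero along a subsequence. Put
$$k=\bigl\lfloor\min\{(S_n-1)/2,\ \sqrt n/2\}\bigr\rfloor.$$
Let the state follow $L_{i-1}$ until it reaches $\pm k$, and then freeze. Put $d_i=-\operatorname{sign}(U_i)1_{|U_i|=k}$. Given the signs, draw $R_i=\pm1$ independently with mean $\varepsilon d_i$, for a small fixed $\varepsilon>0$.

The conditional mean of $Z_n$ is $\varepsilon Y_n$, where
$$Y_n=n^{-1/2}\sum_i(\Lambda_i-\bar\Lambda)d_i.$$
Under $\beta(n)$, the variable $\sqrt nY_n$ equals $k$ if the counter freezes and zero otherwise. By (5), it freezes with probability at least $1/2$. Under $\alpha$, the freezing time $\tau$ has mean $k^2$, so
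$$\sqrt n\,\mathrm EY_n=-\frac1n\sum_i\mathrm E[L_{i-1}d_i]=\frac kn\,\mathrm E(n-\tau)^+\ge\frac{3k}4.$$
In both cases, $\mathrm EY_n\ge k/(2\sqrt n)$ and $\mathrm EY_n^2\le4$.

The conditional variance of $Z_n$ lies between $(1-\varepsilon^2)(1-\bar\Lambda^2)$ and $1$. The Berry–Esseen theorem, applied conditionally on the signs, and Taylor's formula now give
$$\Pr(Z_n\le x)\le\mathrm E\,\Phi(x-\varepsilon Y_n)+C\varepsilon^2+o(1)\le\Phi(x)-\varepsilon\Phi'(x)\frac{k}{2\sqrt n}+C\varepsilon^2+o(1),$$
uniformly in $x$. Since $W_n=Z_n+o_p(1)$, the same bound holds for $W_n$ at $x=K/2$. For sufficiently small $\varepsilon$, it stays below $\Phi(K/2)$ by a fixed margin along the subsequence. ∎

*Proof of Proposition 14.* We have $G_b=\sum_j\mathrm E_\beta[e_j(U_j)m_{1,j}]$. Lemma 17, with $k=1$ and $B=w$, bounds the contribution of $J_w$ by $C(wS)^{1/3}$. Summing over the windows and the last three runs proves the first claim. The proof of Theorem 12 does not use time-homogeneity, and the examples in the proof of Theorem 13 remain admissible. ∎

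## D Mathematical Preliminaries

**Lemma 19 (Variation of a process with few values).** *Let $X_0,\dots,X_n$ be an adapted process with values in an interval of length $B$. Suppose that each $X_t$ lies in a deterministic set $\mathcal X_t$ of at most $s$ points. Let $d_t$ be the conditional mean of $X_{t+1}-X_t$. Then*
$$\mathrm E\sum_{t<n}|X_{t+1}-X_t|\le4(ns)^{1/3}\Bigl(B+\mathrm E\sum_{t<n}|d_t|\Bigr).$$

*Proof.* Rescale the interval to $[0,1]$. Call a concave piecewise linear function on $[-1,2]$ a *roof* if it vanishes at both endpoints.

To *raise* a roof $\phi$ at $x\in[0,1]$, take the least concave majorant $\tilde\phi$ of $\phi$ and the point $(x,\phi(x)+a)$. The drop in slope at $x$ is continuous and unbounded in $a\ge0$. Choose the least $a$ for which it is at least $2$. If $\theta$ is the average of the two one-sided slopes, concavity gives
$$\phi(y)\le\tilde\phi(y)\le\tilde\phi(x)+\theta(y-x)-|y-x|,\qquad|\theta|\le\max\tilde\phi.\tag{9}$$
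The bound on $\theta$ uses that $x$ is at distance at least one from the endpoints.

If $a>0$, the drop is exactly $2$. The function $u=\tilde\phi-\phi$ is then positive precisely on an interval around $x$, on which $\tilde\phi$ consists of two linear pieces. On that interval, the slopes of $\phi$ lie between these two slopes. Consequently, $0\le u\le u(x)=a$, and $u$ is $2$-Lipschitz. Integrating by parts for the second estimate, we get
$$\int u\ge\frac{a^2}2,\qquad\int\bigl(\tilde\phi'^{\,2}-\phi'^{\,2}\bigr)=\int u\,d(-\tilde\phi'-\phi')\le4a.\tag{10}$$

Start with $\phi_n=0$. Obtain $\phi_t$ from $\phi_{t+1}$ by raising it successively at every point of $\mathcal X_t$. Let $a_1,a_2,\dots$ be the amounts used, of which there are at most $ns$, and put $H=\max\phi_0$. By (10), $\sum_ia_i^2\le2\int\phi_0\le6H$. Two applications of Cauchy–Schwarz give
$$\frac{(2H)^2}3\le\int\phi_0'^{\,2}\le4\sum_ia_i\le4\sqrt{6nsH}.$$
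Thus $H^3\le54ns$, and $H\le4(ns)^{1/3}$.

Every roof formed while processing $\mathcal X_t$ lies between $\phi_{t+1}$ and $\phi_t$. Hence (9) implies
$$|X_{t+1}-X_t|\le\phi_t(X_t)-\phi_{t+1}(X_{t+1})+\theta_t(X_t)(X_{t+1}-X_t),$$
with $|\theta_t|\le H$. Taking expectations and summing over $t$ bounds the expected variation by $H+H\,\mathrm E\sum_t|d_t|$. ∎
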